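\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Memoryless Updates in a Network of Caches:\\ A Short Proof of the Minimum Update Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller that directs requests to cached content has to be told when items enter and leave the caches. Azimdoost, Westphal and Sadjadpour derived the update rate needed to keep its false negative and false positive probabilities within given limits. Their calculation treats updates as memoryless: each change is reported independently, with a probability that depends only on its direction. We give a short proof of their theorem for this model, in steady state and with each cache tracked separately. It covers the lower bound, its attainment, and the region where no update is required.

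The proof reads the changes backwards, two at a time, and stops at the first pair that contains an update. The bound is then the inequality $\Pr(E\mid F)\le\Pr(E)/\Pr(F)$. We also show that the bound is false if arbitrary update rules with memory are allowed.
\end{abstract}

\section{Introduction}

The control plane of a network acts on its own copy of the state of the forwarding plane. In a network of caches, this copy lists which items are stored where, and each insertion or eviction makes it stale until an update arrives. An operator who tolerates some errors in the list can leave some changes unreported. \emph{How many?}

Azimdoost, Westphal and Sadjadpour answered with a closed formula, first for one binary state \cite[Lemma~1]{AWS17} and then for a network of caches \cite[Theorem~1]{AWS17}. They reach it by averaging the errors over time and rearranging two coupled equations. We show that each fraction in the formula is a bound on a conditional probability, and can be read off a single pair of changes.

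As in the analysis and simulations of \cite{AWS17}, a change is reported with a fixed chance that depends only on its direction. We call such rules \emph{memoryless}. The statements in \cite{AWS17} leave the class of rules implicit, so we spell it out. This paper does three things.
\begin{itemize}
\item It proves the formula for memoryless rules in steady state, for every choice of the duration distributions with finite means and of the error limits, and shows that it is the exact minimum. No time average of the errors is computed and no balance equation is set up.
\item It deduces the theorem for separately tracked caches. Independence between successive periods of presence and absence, assumed in \cite{AWS17}, is not needed.
\item It gives a rule with one bit of memory that beats the formula. Hence the theorem cannot be read as a bound on all update rules.
\end{itemize}

Section~\ref{sec:related} reviews earlier arguments. Section~\ref{sec:model} gives the model and the result for one state, which is proved in the Appendix. Section~\ref{sec:caches} treats cache networks and the role of memory, and Section~\ref{sec:conclusion} concludes.

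\section{Related Work}
\label{sec:related}

The use of a distortion criterion to bound protocol overhead goes back to Gallager \cite{Gallager}, and \cite{WA08} applies it to link state routing. The result considered here is already stated in \cite{AWS14}, an earlier version of \cite{AWS17}. We know of no proof other than that of its authors.

The proof in \cite{AWS17} first separates three cases that need no updates. For each type of error, it then expresses the probability that a period is misrepresented in terms of the other type of error, and converts this to a fraction of time by averaging a sum with a random number of terms. The two coupled equations that result are solved for the reporting probabilities, and the check that the bound is attained is left to the reader. The optimal probabilities below are the ones found there, and our treatment of zero updates reuses the random guess from its third case. The other steps are replaced.

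Related error probabilities appear in the remote tracking of Markov sources. In \cite{SKP23a}, \cite{SKP23b} and \cite{CML23}, they are obtained from the stationary distribution of the joint chain of the source and its estimate. The closest of these is \cite{SKP23b}, where a two-state source is sampled in each time slot with a state-dependent probability. For a source that flips in every slot, Lemma~1 of that paper gives the same error probabilities as (\ref{eq:odds}) and (\ref{eq:dist}) below. Our argument needs no Markov property.

Two devices in our proof are borrowed. Looking back until the present state is determined is the idea behind coupling from the past \cite{PW96}. Ignoring the undecided rounds of a repeated experiment is the classical craps principle \cite{Pitman}. What we add is the pairing of the changes, under which one experiment governs both types of error and the reporting probabilities become its conditional probabilities.

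\section{Protocol Overhead Model}
\label{sec:model}

Let $S(t)\in\{0,1\}$ be a state in the forwarding plane. It alternates between up periods ($S=1$) of mean length $\tau$ and down periods ($S=0$) of mean length $\theta$, where $0<\tau,\theta<\infty$. A change from $0$ to $1$ is of \emph{type I}, and a change from $1$ to $0$ is of \emph{type II}.

We work in steady state. Thus $S$ is stationary, every instant is preceded by infinitely many changes, and
\begin{equation}
\rho=\frac{\tau}{\tau+\theta},\qquad \nu=\frac{1}{\tau+\theta}
\label{eq:steady}
\end{equation}
are, respectively, $\Pr(S=1)$ and the mean number of changes of each type per second. Nothing else about $S$ is used. In particular, the alternating renewal process of \cite{AWS17} is covered, whatever its two duration distributions.

A \emph{memoryless rule} reports each type I change with probability $U_1$ and each type II change with probability $U_2$. Given the path of $S$, these decisions are independent coin tosses. The rule therefore sends
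\begin{equation}
\nu\,(U_1+U_2)
\label{eq:rate}
\end{equation}
updates per second on average. Updates arrive without delay, and the view $\hat S(t)$ of the controller is the last value reported. If $U_1=U_2=0$, the view is a guess, possibly random, that is independent of $S$.

Given limits $\epsilon_1,\epsilon_2\in[0,1]$, the \emph{distortion criterion} is
\begin{equation}
\begin{aligned}
D_1&=\Pr(S=1,\ \hat S=0)\le\epsilon_1,\\
D_2&=\Pr(S=0,\ \hat S=1)\le\epsilon_2.
\end{aligned}
\label{eq:criterion}
\end{equation}
We measure each limit against the probability of its state:
\begin{equation}
a=\frac{\epsilon_1}{\rho},\qquad b=\frac{\epsilon_2}{1-\rho}.
\label{eq:ab}
\end{equation}
The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:main}
If $a+b<1$, the least update rate of a memoryless rule that satisfies (\ref{eq:criterion}) in steady state is
\begin{equation}
R(\epsilon_1,\epsilon_2)=\nu\left(2-\frac{a}{1-b}-\frac{b}{1-a}\right).
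\label{eq:main}
\end{equation}
If $a+b\ge1$, the criterion can be met without updates.
\end{lemma}

This is Lemma~1 of \cite{AWS17}, with equality. Indeed,
\[
\frac{a}{1-b}=\frac{\epsilon_1\frac{\theta}{\tau}}{\frac{\theta}{\tau+\theta}-\epsilon_2},
\qquad
\frac{b}{1-a}=\frac{\epsilon_2\frac{\tau}{\theta}}{\frac{\tau}{\tau+\theta}-\epsilon_1},
\]
and $a+b<1$ reads $\epsilon_2\tau+\epsilon_1\theta<\frac{\tau\theta}{\tau+\theta}$. The other condition listed there, $\frac{\epsilon_2}{1-\epsilon_2}<\frac{\theta}{\tau}<\frac{1-\epsilon_1}{\epsilon_1}$, says that $b<1$ and $a<1$, and so follows from $a+b<1$.

\section{Content Location in Cache Networks}
\label{sec:caches}

\subsection{Cache-Controller Interaction}

Consider $N_c$ caches that report to a Content Resolution System (CRS). In steady state, each cache holds item $i$ with probability $\rho_i$. A cache that lacks the item acquires it at rate $\lambda_i$, so an absence lasts $1/\lambda_i$ on average. The criterion (\ref{eq:criterion}) is imposed on the presence of the item in each cache.

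The caches are \emph{tracked separately}: each sends its own updates, and the CRS infers nothing about one cache from the updates of another. This is the situation called the worst case in \cite{AWS17}.

\begin{theorem}\label{thm:main}
For separately tracked caches in steady state, the least total update rate for item $i$ under memoryless rules is
\begin{multline}
R_i(\epsilon_1,\epsilon_2)=N_c\lambda_i(1-\rho_i)\\
\times\left\{2-\frac{\epsilon_1(1-\rho_i)}{\rho_i(1-\rho_i-\epsilon_2)}
-\frac{\epsilon_2\rho_i}{(1-\rho_i)(\rho_i-\epsilon_1)}\right\}
\label{eq:theorem}
\end{multline}
when $\epsilon_1<\rho_i<1-\epsilon_2$ and $\epsilon_1(1-\rho_i)+\epsilon_2\rho_i<\rho_i(1-\rho_i)$. In all other cases it is zero.
\end{theorem}

\begin{IEEEproof}
If $\rho_i\in\{0,1\}$, a constant view is exact. Otherwise let $S$ indicate the presence of item $i$ in one cache. Then $\rho=\rho_i$ and $\theta=1/\lambda_i$, so (\ref{eq:steady}) gives $\nu=\lambda_i(1-\rho_i)$. The second condition of the theorem is $a+b<1$, and it implies the first. Each cache has its own rule and its own constraints, so the least total rate is $N_c$ times the rate in Lemma~\ref{lem:main}. Substituting (\ref{eq:ab}) gives (\ref{eq:theorem}).
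\end{IEEEproof}

\subsection{Scope of the Model}

\emph{Rules with memory.} The appendix of \cite{AWS17} multiplies the probability that a change goes unreported by the probability that the preceding view is correct. This is where it relies on the decisions being independent of the past. Without such an assumption the bound fails, as we now show.

Let $0<a+b<1$, and start from the optimal rule (\ref{eq:optimal}). By the Appendix, given the path of $S$, the view is wrong with probability $a$ in each up period and with probability $b$ in each down period. Now withhold every update that repeats the value the controller already holds, as the semantics-aware policy in \cite{SKP23a} does. The view is unchanged, so (\ref{eq:criterion}) still holds. A change of type I or II now causes an update with probability
\[
U_1(1-b)=U_2(1-a)=1-a-b.
\]
The rate is therefore $2\nu(1-a-b)$, which is strictly less than (\ref{eq:main}). For example, $\rho=\frac12$ and $\epsilon_1=\epsilon_2=\frac18$ give a rate of $\nu$, against $\frac43\nu$ in (\ref{eq:main}).

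\emph{Long-run averages.} Lemma~\ref{lem:main} is unchanged if the renewal process starts at time $0$ and, as in the appendix of \cite{AWS17}, the distortions are computed as expected long-run fractions of time. Let $(U_1,U_2)\ne(0,0)$, and fix a path with $n$ complete pairs of changes before $t$. The backward search in the Appendix fails with probability $((1-U_1)(1-U_2))^n$, and on success it has the odds (\ref{eq:odds}). Since $n\to\infty$ almost surely as $t\to\infty$, the identities (\ref{eq:dist}) hold at time $t$ up to $o(1)$, with $\Pr(S(t)=1)$ in place of $\rho$. Averaging over $t$ restores (\ref{eq:dist}).

\section{Conclusion and Future Work}
\label{sec:conclusion}

Under a memoryless rule, the errors of the controller are decided by the latest pair of changes that produced an update. The minimum rate of \cite{AWS17} follows by bounding two conditional probabilities for that pair. The pairing depends on the strict alternation of a binary state. It would be interesting to find a substitute for states with more values, such as quantized link loads.

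\appendix[Proof of Lemma~\ref{lem:main}]

\begin{IEEEproof}
Without updates, $\hat S$ is independent of $S$, and (\ref{eq:criterion}) reads $\Pr(\hat S=0)\le a$ and $\Pr(\hat S=1)\le b$. Such a guess exists exactly when $a+b\ge1$. So assume that $a+b<1$ and $(U_1,U_2)\ne(0,0)$.

\emph{The last pair with an update.} Going backwards from a fixed time $t$, group the changes two at a time. Each pair has one change of each type. Stop at the first pair that contains an update. Let $A$ be the event that its type I change was reported, and $B$ the event that its type II change was reported.

Whatever the path of $S$, we are tossing the same two coins repeatedly until at least one succeeds. So the search ends almost surely, its outcome is independent of $S$, and the outcomes ``only $B$'', ``only $A$'' and ``both'' have odds
\begin{equation}
(1-U_1)U_2\ :\ U_1(1-U_2)\ :\ U_1U_2.
\label{eq:odds}
\end{equation}

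If $S(t)=1$, the type I change is the later one in each pair, so $\hat S(t)$ is correct exactly when $A$ occurs. Likewise, if $S(t)=0$, it is correct exactly when $B$ occurs. Hence
\begin{equation}
D_1=\rho\Pr(A^c),\qquad D_2=(1-\rho)\Pr(B^c),
\label{eq:dist}
\end{equation}
and the criterion says that $\Pr(A^c)\le a$ and $\Pr(B^c)\le b$.

\emph{Lower bound.} If the criterion holds, then $\Pr(B)\ge1-b>0$, and (\ref{eq:odds}) gives
\[
1-U_1=\Pr(A^c\mid B)\le\frac{\Pr(A^c)}{\Pr(B)}\le\frac{a}{1-b}.
\]
By symmetry, $1-U_2\le b/(1-a)$. Thus the rate (\ref{eq:rate}) is at least (\ref{eq:main}).

\emph{Attainment.} The rule
\begin{equation}
U_1=\frac{1-a-b}{1-b},\qquad U_2=\frac{1-a-b}{1-a}
\label{eq:optimal}
\end{equation}
has $U_1,U_2\in(0,1]$ and rate (\ref{eq:main}). Its odds (\ref{eq:odds}) are $a:b:(1-a-b)$. So $\Pr(A^c)=a$ and $\Pr(B^c)=b$, and the criterion holds.
\end{IEEEproof}

\end{document}
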